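# The Bit Complexity of Accelerated Federated Learning on Every Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated Learning saves communication through Local Training, Client Sampling and Communication Compression. Grudzień, Malinovsky and Richtárik (2023) combined all three. Whether their methods are tuned for compression or for importance sampling, the guarantee stops at $d(M+\sqrt{M\kappa})\log\frac1\varepsilon$ uploaded numbers, for $M$ clients, dimension $d$ and condition number $\kappa$. We determine how much communication is necessary when no restriction is placed on local computation or on the contents of messages. On every undirected network, with arbitrary link prices and smoothness constants, the answer is $d\,\mathcal P\log\frac1\varepsilon$ up to logarithmic factors in $M$ and $\kappa$, where $\mathcal P$ is an explicit packing number. The lower bound loses only an absolute constant and holds for quadratics in polynomial dimension. The upper bound uses importance sampling with many cohort sizes at once. It follows that no compressor substantially improves the guarantee above for equally smooth clients, and that the same guarantee is attainable on a planar mesh with every hop counted.

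## 1 Introduction

In Federated Learning (FL), the training data stay on the devices that own them, and the main cost of training is the traffic between these devices. We study the problem

$$\min_{x\in\mathbb R^d}\Big[f(x):=\frac1M\sum_{m=1}^M f_m(x)\Big],\tag{1}$$

where the smooth, strongly convex loss $f_m$ is known only to client $m$. We ask how many bits must be moved to solve (1). In this introduction we omit the factor $\log\frac1\varepsilon$.

### 1.1 Local Training

ProxSkip (Mishchenko et al., 2022) showed that local steps reduce the number of rounds from $\kappa$ to $\sqrt\kappa$ on heterogeneous data. Later methods added sampling and compression, among them TAMUNA (Condat et al., 2023) and BiCoLoR (Condat et al., 2026). Our starting point is the work of Grudzień et al. (2023), which allows general local solvers, unbiased compressors and sampling schemes.

### 1.2 Client Sampling

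With one client per round, Grudzień et al. obtain $M+\sqrt{M\bar L/\mu}$ rounds by importance sampling, where $\bar L$ is the mean smoothness constant. They leave the best choice for larger cohorts unresolved. In the oracle model, bounds in terms of $\sum_m\sqrt{L_m}$ are also known (Jin et al., 2022).

### 1.3 Communication Compression

Acceleration is compatible with unbiased compression (Li et al., 2020). With cohort size $C$ and a sparsifier of variance $\omega$, the bound of Grudzień et al. amounts to

$$d\Big(M+\sqrt{M\kappa}\,\sqrt{\tfrac{C+\omega}{1+\omega}}\Big)$$

uploaded numbers. Thus the strongest sampling and the strongest compression give the same total, and using both adds nothing. Their analysis does not say whether this is a limit of the method or of the problem.

### 1.4 Networks

When messages need several hops, the topology matters. Accelerated gradient descent over a spanning tree sends $M\sqrt\kappa$ vectors (Scaman et al., 2017). The bounds for accelerated gossip are no smaller (Nabli and Oyallon, 2023). Tyurin (2026) relates decentralized optimization under bandwidth constraints to minimum cuts.

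### 1.5 Three Kinds of Lower Bounds

**Oracle bounds** count gradient, proximal or matrix-vector queries (Woodworth and Srebro, 2016; Braverman et al., 2020). They do not cover a client that can inspect its whole function.

**Span bounds** count rounds when messages are built from gradients in prescribed ways, or pass through a prescribed compressor (Arjevani and Shamir, 2015; Scaman et al., 2017; He et al., 2023). They do not exclude better encodings.

**Bit bounds** apply to general protocols. They give $d$ bits per client (Tsitsiklis and Luo, 1987; Korhonen and Alistarh, 2021), or concern exact and one-pass linear algebra (Vempala et al., 2020; Dagan et al., 2019). We know of no published bound of this kind that exhibits the accelerated factor $d\sqrt\kappa$ for interactive protocols.

## 2 Contributions

We characterize the bit complexity of (1) on every undirected network, up to logarithms.

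- **A lower bound for arbitrary protocols.** Every protocol pays $\Omega(d\,\mathcal P\log\frac1\varepsilon)$ (Theorem 4.1). This covers biased, correlated and adaptive compression, unlimited Local Training, and coding at relays.
- **A matching method.** Sampling cohorts of size $4^j$ about once in $2^j$ rounds attains the bound up to logarithms (Theorem 5.3). Both directions and all hops are counted.
- **Explicit consequences.** We obtain the dependence on the individual $L_m$ in server-client FL. On meshes of dimension at least two we improve $M\sqrt\kappa$ to $M+\sqrt{M\kappa}$. We also determine which per-link bit budgets suffice.

The method combines the negative momentum of Allen-Zhu (2017), the random anchor updates of Kovalev et al. (2020), and nested anchors as in Zhou et al. (2018). The lower bound uses random matrices with many small eigenvalues, as do Braverman et al. (2020), and exposes them one product at a time, as does Bolthausen (2014). Passing from networks to cuts follows Chattopadhyay et al. (2014), and region growing goes back to Awerbuch (1985). The key step is Lemma B.4(b), which replays one block of a protocol many times to bound what that block can reveal.

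## 3 Preliminaries

### 3.1 Method's description

A randomly chosen client acts as the server. It keeps anchors $w_0,\dots,w_J$ and moves $w_j$ with probability $2^{-j}$ per round. It writes the current gradient as the full gradient at $w_J$ plus differences between consecutive anchors. The $j$th difference is estimated by a cohort of size $4^j$, reached over a cheapest tree. An occasional second estimate removes the bias caused by reusing the first. All transmitted vectors are rounded to a grid.

### 3.2 Assumptions

**Assumption 1.** Each $f_m$ is $L_m$-smooth and $\mu_m$-strongly convex, with $L_m>\mu_m>0$.

Let $\mu$ and $\bar L$ be the means of the $\mu_m$ and the $L_m$. Following Grudzień et al., put $F_m=\frac1M(f_m-\frac{\mu_m}2\|\cdot\|^2)$ and $F=\sum_mF_m$, so that $f=F+\frac\mu2\|\cdot\|^2$. Define

$$\kappa_m=\frac{L_m-\mu_m}{M\mu},\qquad \kappa(G)=\sum_{m\in G}\kappa_m,\qquad \kappa=\sum_m\kappa_m=\frac{\bar L}{\mu}-1 .$$

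**Assumption 2** (Scale). For a known $\Delta>0$, we have $f(0)-f^\star\le\Delta$ and $\|\nabla F_m(0)\|^2\le2\bar L\Delta$ for all $m$.

By rescaling, we take $\mu=1$ and may choose $\Delta$ freely. Then $F_m$ is convex and $\kappa_m$-smooth.

**Assumption 3** (Protocols). The $M\ge2$ clients occupy distinct nodes of a connected undirected graph $(V,\mathcal E)$, whose link $e$ has price $\pi_e>0$. Nodes know the graph and the parameters, and they share randomness. Each client knows its entire function.

At the start, and whenever a message arrives, a node may compute anything and send nonempty bit strings to its neighbours. The *size* of a message is its length plus $\lceil\log_2|\mathcal E|\rceil$ address bits. Its *cost* is its size times the price of its link.

The protocol halts on all inputs. Timing carries no information: links deliver in order, and neither the messages nor the output depend on delays.

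Let $\mathrm{Comm}(d,\varepsilon)$ be the infimum of the worst-case expected cost over protocols in which client 1 outputs $\hat x$ with $f(\hat x)-f^\star\le\varepsilon\Delta$ with probability at least $0.9$.

Distances are shortest-path distances for the prices. A *packing* with parameters $(n,w,a)$ consists of $n\ge2$ nonempty groups of clients $G_1,\dots,G_n$, at pairwise distance at least $w>0$, with $\kappa(G_i)\ge a$ for all $i$. The *packing number* is

$$\mathcal P:=\max_{\text{packings}}\ n\,w\,(1+\sqrt a).$$

## 4 Arbitrary Compression

**Theorem 4.1.** There is an absolute constant $c_1$ such that, for every network, every $\varepsilon\le10^{-3}$ and every $d\ge(M(1+\kappa)/\varepsilon)^{c_1}$,

$$\mathrm{Comm}(d,\varepsilon)=\Omega\Big(d\,\mathcal P\log\frac1\varepsilon\Big).$$

The hard functions are quadratic, and the implied constant is absolute.

In the proof, group $i$ holds a random projection of rank $d/n$. The minimizer is spread along a chain of orthogonal vectors, with coefficients that decay over about $\sqrt a$ steps. We show that $nd/16$ bits, however they are chosen, advance the public knowledge of this chain by $O(1)$ steps.

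## 5 Multisampling on a Network

Let $p_m=\kappa_m/\kappa$. For independent draws $m_1,\dots,m_C$ from $p$, define

$$\mathcal S_C(x,w)=\frac1C\sum_{l=1}^C\frac{\nabla F_{m_l}(x)-\nabla F_{m_l}(w)}{p_{m_l}} .$$

Let $\mathrm{St}_C$ be the expected price of a cheapest tree connecting $m_1,\dots,m_C$. Let $\mathrm{St}$ be the price of a cheapest tree connecting all clients. Put

$$\mathcal B:=\mathrm{St}+\sup_{C\ge1}\sqrt{\kappa/C}\;\mathrm{St}_C .$$

The parameters of the method are

$$J=\lceil\log_2(1+\kappa)\rceil,\quad \gamma=\frac1{\sqrt{48(1+\kappa)(J+1)}},\quad\theta=(J+1)\gamma,\quad\alpha=\frac{1-\theta}{2-2^{-J}},\quad T=\Big\lceil\frac8\gamma\Big\rceil.$$

**Algorithm 1** (Multilevel Multisampling). Draw the server from $p$ and set $\bar x^0=0$. Epoch $s$ starts with $z=w_0=\dots=w_J=\bar x^s$, with $g=\nabla F(\bar x^s)$, and with $h_0=\dots=h_J=0$. It repeats the following steps $T$ times. Every call to $\mathcal S$ uses a new cohort.

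1. Set $y=w_{-1}=\theta z+\alpha\sum_{j=0}^J2^{-j}w_j$.
2. Except in the first round, set $h_j=\mathcal S_{4^j}(w_{j-1},w_j)$ for every $j$ such that $w_{j-1}$ has been reassigned since $h_j$ was computed. If $w_J$ has been reassigned, set $g=\nabla F(w_J)$.
3. Draw independent $\chi_j\sim\mathrm{Bernoulli}(2^{-j})$ and set
$$G=g+\sum_{j=0}^J\Big[h_j+2^j\chi_j\big(\mathcal S_{4^j}(w_{j-1},w_j)-h_j\big)\Big].$$
A cohort is contacted only if $\chi_j=1$.
4. Set $z^+=(z-\gamma G)/(1+\gamma)$ and $x=y+\theta(z^+-z)$. Replace $z$ by $z^+$.
5. Draw a level in $\{0,\dots,J\}$ that is at least $j$ with probability $2^{-j}$. Set $w_j=x$ for all $j$ from $0$ to that level.

The average of the $T$ points $x$ is $\bar x^{s+1}$. Messages are rounded as described in Appendix C.2.

**Theorem 5.1.** Let $\varepsilon\le\frac12$, $d\ge\log_2|\mathcal E|$ and $\Gamma=\log^{3/2}(2+\kappa)\log(M+\kappa)$. Algorithm 1 solves (1) in $O(T\log\frac1\varepsilon)$ rounds, at expected cost $O(\Gamma\,d\,\mathcal B\log\frac1\varepsilon)$.

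The cost of connecting random cohorts is controlled by packings.

**Lemma 5.2.** On every network, $\mathcal B=O(\mathcal P\log^2M)$.

Theorems 4.1 and 5.1 and Lemma 5.2 together give the main result.

**Theorem 5.3.** Under the conditions of Theorems 4.1 and 5.1,

$$\Omega\Big(d\,\mathcal P\log\frac1\varepsilon\Big)\le\mathrm{Comm}(d,\varepsilon)\le O\Big(\Gamma\log^2M\cdot d\,\mathcal P\log\frac1\varepsilon\Big).$$

### 5.1 Server and Clients

**Corollary 5.4.** For a star with unit prices, clients at the leaves, and $\kappa_{(1)}\ge\dots\ge\kappa_{(M)}$,

$$\mathcal P=\Theta\Big(M+\max_{2\le n\le M}n\sqrt{\kappa_{(n)}}\Big).$$

For comparable $\kappa_m$ this is $M+\sqrt{M\kappa}$. The guarantee of Grudzień et al. is then optimal among all protocols, up to logarithms. For $\kappa_{(n)}\propto n^{-2}$, their accelerated term is too large by a factor of order $\sqrt M$.

### 5.2 Meshes

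**Corollary 5.5.** Let all prices be one, let every node be a client, and let $\kappa_m=\kappa/M$. If every ball of radius $r$ between one and the diameter contains $\Omega(r^2)$ nodes, then $\mathcal P=\Theta(M+\sqrt{M\kappa})$. On a path, $\mathcal P=\Theta(M+M\sqrt\kappa)$.

A square grid is therefore as cheap as a star, up to logarithms, although its typical distance is $\sqrt M$.

### 5.3 Link Budgets

Call $U\subset V$ a *cut* if both sides contain a client. Put $\kappa_U=\min\{\kappa(U),\kappa(V\setminus U)\}$. For budgets $b_e\ge0$, let $b(\partial U)$ be the total budget of the links leaving $U$.

**Corollary 5.6.** Assume the conditions of Theorem 5.3. If some protocol solves (1) with expected traffic at most $b_e\,d\log\frac1\varepsilon$ on each link, then $b(\partial U)=\Omega(1+\sqrt{\kappa_U})$ for every cut. Conversely, if $b(\partial U)\ge1+\sqrt{\kappa_U}$ for every cut, then expected traffic $O(\Gamma\log^2M\cdot b_e\,d\log\frac1\varepsilon)$ on each link suffices.

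## 6 Limitations

The bounds differ by logarithmic factors, and we do not know whether $\mathcal P$ is exact up to constants. The lower bound needs polynomially large dimension, and we have not optimized the exponent. We measure traffic rather than running time, and we report no experiments.

## References

- Z. Allen-Zhu. Katyusha: the first direct acceleration of stochastic gradient methods. STOC, 2017.
- Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.
- B. Awerbuch. Complexity of network synchronization. J. ACM, 1985.
- E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. Comm. Math. Phys., 2014.
- M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. COLT, 2020.
- A. Chattopadhyay, J. Radhakrishnan, A. Rudra. Topology matters in communication. FOCS, 2014.
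- L. Condat, I. Agarský, G. Malinovsky, P. Richtárik. TAMUNA. arXiv:2302.09832, 2023.
- L. Condat, A. Maranjyan, P. Richtárik. BiCoLoR. arXiv:2601.12400, 2026.
- Y. Dagan, G. Kur, O. Shamir. Space lower bounds for linear prediction in the streaming model. COLT, 2019.
- A. Dembo, T. Cover, J. Thomas. Information theoretic inequalities. IEEE Trans. Inf. Theory, 1991.
- M. Grudzień, G. Malinovsky, P. Richtárik. Improving accelerated federated learning with compression and importance sampling. arXiv:2306.03240, 2023.
- Y. He, X. Huang, K. Yuan. Unbiased compression saves communication in distributed optimization: when and how much? NeurIPS, 2023.
- Y. Jin, A. Sidford, K. Tian. Sharper rates for separable minimax and finite sum optimization via primal-dual extragradient methods. COLT, 2022.
- J. Korhonen, D. Alistarh. Towards tight communication lower bounds for distributed optimisation. NeurIPS, 2021.
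- D. Kovalev, S. Horváth, P. Richtárik. Don't jump through hoops and remove those loops. ALT, 2020.
- Z. Li, D. Kovalev, X. Qian, P. Richtárik. Acceleration for compressed gradient descent in distributed and federated optimization. ICML, 2020.
- E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge, 2019.
- K. Mishchenko, G. Malinovsky, S. Stich, P. Richtárik. ProxSkip. ICML, 2022.
- A. Nabli, E. Oyallon. DADAO: decoupled accelerated decentralized asynchronous optimization. ICML, 2023.
- K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. ICML, 2017.
- J. Tsitsiklis, Z.-Q. Luo. Communication complexity of convex optimization. J. Complexity, 1987.
- A. Tyurin. Optimality in decentralized optimization under bandwidth constraints. arXiv:2603.20735, 2026.
- S. Vempala, R. Wang, D. Woodruff. The communication complexity of optimization. SODA, 2020.
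- B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.
- D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. NeurIPS, 2018.

# Supplementary Materials

## A Basic Inequalities

We write $P_K$ for the orthogonal projection onto $K$, and $K'\ominus K$ for the orthogonal complement of $K$ in $K'$.

**Smoothness.** For convex $L$-smooth $\phi$, let $D_\phi(x,y)=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle$. Then

$$\|\nabla\phi(x)-\nabla\phi(y)\|^2\le2LD_\phi(x,y).\tag{A.1}$$

**Concentration** (see Meckes, 2019, Chapter 5). If $\vartheta$ is uniform on the unit sphere of a $k$-dimensional subspace and $K$ is fixed, then

$$\Pr\big(\|P_K\vartheta\|>\sqrt{\dim K/k}+t\big)\le e^{-(k-2)t^2/2}.\tag{A.2}$$

If $A$ is a uniformly random projection of given rank on $\mathbb R^k$, and $\phi$ is $1$-Lipschitz in the Frobenius norm, then for an absolute $c>0$,

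$$\Pr\big(\phi(A)>\mathbb E\phi(A)+t\big)\le e^{-ckt^2}.\tag{A.3}$$

**Entropy power inequality** (see Dembo et al., 1991). For independent vectors with finite covariances and differential entropies,

$$h\Big(\sum_{i=1}^nX_i\Big)\ge\frac1n\sum_{i=1}^nh(\sqrt n\,X_i).\tag{A.4}$$

## B Proof of Theorem 4.1

Fix a packing with parameters $(n,w,a)$.

### B.1 Reduction to a blackboard

In a deterministic *blackboard protocol*, the bits written so far determine who writes next. That player writes a bit depending on its input and the board. The inputs that produce a given board form a product set. Independent inputs therefore remain independent conditionally on the board.

**Lemma B.1.** Consider a random instance in which the functions of $G_i$ depend only on the input of player $i$, and all other functions are fixed. Suppose it satisfies Assumptions 1 and 2 with probability at least $0.9$.

A network protocol of cost $\mathcal C$ yields a deterministic blackboard protocol of length $B\le n+O(\mathcal C/w)$, after which a fixed player outputs a correct $\hat x$ with probability at least $0.7$. If client 1 is at distance at least $w/2$ from all groups, then the board determines $\hat x$.

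*Proof.* Draw $t$ uniformly from $(0,w/2)$. Let $U_i(t)$ be the set of nodes within distance $t$ of $G_i$. These regions are disjoint. A link $e$ leaves $U_i(t)$ for a set of $t$ of measure at most $\pi_e$, and it does so for at most two indices $i$. On a valid instance, the messages crossing region boundaries thus have expected total size at most $4\mathcal C/w$.

Player $i$ simulates $U_i(t)$. Everyone simulates the remaining nodes, whose inputs are fixed. A player is activated at the start, and again whenever a message awaits its region. It runs the region until no internal message is pending. It then writes the outgoing messages with their addresses in a self-delimiting code, followed by a stop bit.

The board length is $n$ plus a constant times the size of the crossing messages. Stop when that size exceeds $40\mathcal C/w$. The success probability is at least $0.9\cdot0.8>0.7$. Finally, fix $t$ and the random coins by averaging. ∎

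It suffices to prove $B=\Omega(nd(1+\sqrt a)\log\frac1\varepsilon)$. Let $a_0$ be a large absolute constant.

### B.2 The case $a<a_0$

At most one group is at distance less than $w/2$ from client 1. Discard it, or discard any group if there is none. In each of the other $n'=n-1$ groups, give one client the function $F_m=-\langle X_i,\cdot\rangle$, with independent $X_i\sim N(0,I/(n'd))$. All other $F_m$ vanish.

Then $x^\star=\sum_iX_i\sim N(0,I/d)$. Assumption 2 holds with $\Delta=1$ with probability at least $0.9$.

Success means $\|\hat x-x^\star\|^2\le2\varepsilon$. Every ball of radius $\sqrt{2\varepsilon}$ contains $x^\star$ with probability at most $(2e\varepsilon)^{d/2}$. By data processing, the board $\Pi$ satisfies

$$I(x^\star;\Pi)\ge0.35\,d\ln\frac1{2e\varepsilon}-\ln2.$$

Applying (A.4) conditionally on $\Pi$, and then using independence of the inputs, gives

$$I(x^\star;\Pi)\le\frac1{n'}\sum_iI(X_i;\Pi)\le\frac{B\ln2}{n'}.$$

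Hence $B=\Omega(nd\log\frac1\varepsilon)$.

### B.3 The quadratic instance

From now on $a\ge a_0$. We may assume that $n$ divides $d$, by leaving fewer than $n$ coordinates unused.

**Conventions.** Put $R=na\varepsilon^{-1}\ln d$. We write $\mathrm{poly}$ for a quantity bounded by $R^{O(1)}$. A random scalar or vector is *negligible* if its norm is always at most $\mathrm{poly}$ and has expectation at most $\mathrm{poly}\cdot d^{-c}$, for an absolute $c>0$.

We write $X\approx Y$ if $X-Y$ is negligible, and $X\lessapprox Y$ if $X\le Y$ up to a negligible term. Negligibility is preserved by square roots, by factors bounded by $\mathrm{poly}$, and by sums of $\mathrm{poly}$ terms with common constants. All constants below are uniform in the indices. If $c_1$ is large, each negligible bound is smaller than any prescribed fixed power of $1/R$.

Let $A_1,\dots,A_n$ be independent uniformly random projections of rank $d/n$. Fix a unit vector $\xi_0$. Define $\sigma$, $q\in(0,1)$ and $\beta$ by

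$$\sigma=\sqrt{1-1/n},\qquad a\sigma^2(1-q)^2=q,\qquad\beta=\sigma(1+a(1-q)).$$

For large $a_0$ we have $q^2\ge0.8$, $\ 1/\sqrt{2a}\le1-q\le\sqrt{2/a}$ and $\beta\le2\sqrt a$.

Give each client $m\in G_i$ the function $F_m(x)=\frac{\kappa_m}{\kappa(G_i)}\frac a2\langle x,A_ix\rangle$, which is $\kappa_m$-smooth. The other $F_m$ vanish. Add $-\beta\langle\xi_0,x\rangle$ to one client. Then

$$f(x)=\tfrac12\|x\|^2+\tfrac a2\sum_i\langle x,A_ix\rangle-\beta\langle\xi_0,x\rangle .$$

Put $T_i=(nA_i-I)/\sqrt{n-1}$. These matrices satisfy

$$\operatorname{tr}T_i=0,\qquad\|T_i\|\le\sqrt n,\qquad T_i^2=I+\tfrac{n-2}{\sqrt{n-1}}T_i,\qquad A_iT_i=\sqrt{n-1}\,A_i.\tag{2}$$

**The chain.** Start with $u_{0,i}=\xi_0$. Let $\mathcal H_j$ be the list of vectors $A_iu_{l,i}$ for all $i$ and all $l<j$. Let $\mathcal V_j$ be the span of this list and $\xi_0$. Let $Z_{j+1,i}$ be the normalized projection of $A_iu_{j,i}$ onto $\mathcal V_j^\perp$. For $j\ge1$ put

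$$u_{j,i}=\frac1{\sqrt{n-1}}\sum_{i'\ne i}Z_{j,i'},\qquad\xi_j=\frac1{\sqrt n}\sum_iZ_{j,i}.$$

We use indices up to $j_1+1$, where $j_1=\lceil\sqrt{2a}\ln d\rceil$. Note that $q^{j_1}\le1/d$, and that the $\xi_j$ are pairwise orthogonal.

For a uniformly random projection $A$ and a fixed vector $u$, the span of $u$ and $Au$ is invariant. Given $Au$, the projection is known on this span and is uniform on its complement, by rotation invariance. Induction gives the following fact.

**(I)** Given $\mathcal H_j$, the $A_i$ are independent. Each $A_i$ is known on the invariant subspace $W_{j,i}=\operatorname{span}\{u_{l,i},A_iu_{l,i}:l<j\}$, and is uniform on $W_{j,i}^\perp$.

Let $W=W_{j,i}$. The trace of $T_i$ on $W^\perp$ is at most $2j\sqrt n$ in absolute value. Hence, for fixed $y$ and fixed $v\perp W$, rotation invariance and (A.3) give

$$\mathbb E\big[\langle y,T_iv\rangle^2\mid\mathcal H_j\big]\le\mathrm{poly}\cdot\|y\|^2\|v\|^2/d.\tag{3}$$

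**Lemma B.2.** For $i\ne i'$ we have $\langle Z_{j,i},Z_{j,i'}\rangle\approx0$. Moreover,

$$\|\xi_j\|\approx1,\qquad\langle u_{j,i},T_iu_{j,i}\rangle\approx0,\qquad T_iu_{j,i}\approx Z_{j+1,i}.$$

*Proof.* For $j\ge1$ we have $u_{j,i}\perp\mathcal V_{j-1}$ and $W_{j,i}\subset\mathcal V_{j-1}+\operatorname{span}Z_{j,i}$. By (I) and induction, almost surely $u_{j,i}\notin W_{j,i}$, and the vectors $Z_{j+1,i}$ are well defined. Given $\mathcal H_j$, they are independent and uniform on the unit sphere of $\mathcal V_j^\perp$.

This proves the first two claims. It also gives $\|u_{j,i}\|\approx1$ and $P_{W_{j,i}}u_{j,i}\approx0$.

Apply (3) to the component of $u_{j,i}$ in $W_{j,i}^\perp$ and to an orthonormal basis of $\mathcal V_j$. This gives $P_{\mathcal V_j}T_iu_{j,i}\approx0$, and hence the third claim. By (2), $\|T_iu_{j,i}\|\approx1$. The component of $T_iu_{j,i}$ in $\mathcal V_j^\perp$ is a positive multiple of $Z_{j+1,i}$, which proves the last claim. ∎

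**Lemma B.3.** $x^\star\approx\tilde x:=\sigma\xi_0+\sum_{j=1}^{j_1}(-q)^j\xi_j$.

*Proof.* Let $g_j=\sum_iA_iu_{j,i}$. Lemma B.2 gives $A_iu_{j,i}\approx\frac1nu_{j,i}+\frac{\sqrt{n-1}}nZ_{j+1,i}$. Hence $g_0\approx\xi_0+\sigma\xi_1$, and $g_j\approx\sigma(\xi_j+\xi_{j+1})$ for $j\ge1$.

For $j\ge1$ we have $\xi_j=Z_{j,i}/\sqrt n+\sigma u_{j,i}$. By (2) and Lemma B.2, $\sum_iA_i\xi_j\approx\sigma(g_{j-1}+g_j)$. Therefore

$$\sum_iA_i\tilde x\approx\sigma(1-q)\sum_{j=0}^{j_1}(-q)^jg_j\approx\sigma(1-q)\xi_0+\sigma^2(1-q)^2\sum_{j=1}^{j_1}(-q)^{j-1}\xi_j.$$

The definitions of $q$ and $\beta$ now give $\nabla f(\tilde x)\approx0$. Strong convexity finishes the proof. ∎

In particular, $f(0)-f^\star=\frac\beta2\langle\xi_0,x^\star\rangle\approx\beta\sigma/2$. Since $\beta\le1+\kappa$, Assumption 2 holds with $\Delta=\beta$ with probability at least $0.9$.

### B.4 Flat vectors

Put $\tau=d^{-1/2}$. A random vector $v$ is *flat* if $\|v\|\le\mathrm{poly}$ and $\mathbb E\,vv^\top\preceq\mathrm{poly}\cdot\tau I$.

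Let $\nu$ be one of the conditional laws in (I), with known subspace $W$. Let $A$ have density at most $e^{\Lambda d}$ with respect to $\nu$, where $1\le\Lambda\le\mathrm{poly}$. Let $T=(nA-I)/\sqrt{n-1}$. Fix a subspace $K\supset W$ of dimension at most $\mathrm{poly}\cdot\sqrt d$. The subspace $\tilde K=K+AK$ is invariant under $A$.

**Lemma B.4.**

(a) Let $(v,y)$ be independent of $A$, with $v\perp K$ flat and $\|y\|\le\mathrm{poly}$. Then $\langle y,Tv\rangle\approx0$ and $P_{\tilde K}v\approx0$.

(b) Let $\omega$ be a random element whose law given $A$ has density at most $2^{\ell(\omega)}$ with respect to a fixed probability law, where $0\le\ell\le\mathrm{poly}\cdot d$. Let $\omega$ determine a vector $v$ and a subspace $Q$ of dimension at most $\mathrm{poly}\cdot\sqrt d$. If $v$ is flat given $A$, then

$$\|P_{\tilde K+Q}Tv\|\lessapprox2\sqrt{\ell/d}\,\|v\|+3\sqrt n\big(|\langle v,Tv\rangle|^{1/2}+\|P_{\tilde K}v\|\big).$$

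*Proof of (a).* By flatness, $\phi(A)=(\mathbb E_{v,y}\langle y,Tv\rangle^2)^{1/2}$ is Lipschitz with constant $\mathrm{poly}\cdot\sqrt\tau$. Its mean under $\nu$ is negligible by (3). Apply (A.3) with $t$ a large constant multiple of $\sqrt\Lambda$. The exceptional set has $\nu$-measure at most $e^{-(\Lambda+1)d}$, so its actual probability is at most $e^{-d}$. This proves the first claim.

The law $\nu$ is invariant under rotations that fix $K$ pointwise. So under $\nu$, the projection $P=P_{\tilde K\ominus K}$ is uniform on $K^\perp$ given its rank, which is at most $\dim K$. The function $P\mapsto(\mathbb E_v\|Pv\|^2)^{1/2}$ has mean and Lipschitz constant at most $\mathrm{poly}\cdot d^{-1/4}$. The same argument applies.

*Proof of (b).* Put $\eta=d^{-1/10}$ and $N=\lceil8\Lambda/\eta^2\rceil$. Call $\omega$ *bad* if

$$\|P_{\tilde K+Q}Tv\|>(2\sqrt{\ell/d}+2\eta)\|v\|+3\sqrt n\big(|\langle v,Tv\rangle|^{1/2}+\|P_{\tilde K}v\|+\eta\big).$$

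It suffices to show that the probability $p$ of this event is negligible.

Given $A$, draw independent copies $\omega_1,\dots,\omega_N$. Define the invariant subspaces

$$\tilde K_l=\tilde K+\operatorname{span}\{v_{l'},Av_{l'}:l'<l\}.$$

Let $\mathcal A_l$ be the event that $\omega_l$ is bad and $\|P_{\tilde K_l\ominus\tilde K}v_l\|\le\eta$. Given $A$ and the earlier copies, flatness shows that the second condition fails with probability at most $p_0=\mathrm{poly}\cdot N\tau/\eta^2\le\mathrm{poly}\cdot d^{-1/10}$. By Jensen's inequality,

$$\Pr(\mathcal A_1\cap\dots\cap\mathcal A_N)\ge(p-p_0)_+^N.\tag{4}$$

For an upper bound, fix all the $\omega_l$ and draw $A$ from $\nu$. Expose $A$ on $K$, and then on $v_1,v_2,\dots$ in order. The event $\mathcal A_l$ is decided at step $l$.

At that step put $v'=P_{\tilde K_l^\perp}v_l$. Write $Tv'=\lambda v'+r\vartheta$, with $r\ge0$ and a unit vector $\vartheta\perp\tilde K_l+\operatorname{span}v'$. Conditionally on the earlier steps, $\vartheta$ can be taken uniform among such vectors.

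Put $\delta^2=\sqrt n\,|\langle v',Tv'\rangle|$. By (2), $\|\lambda v'\|\le\delta$ and $r\le\|v_l\|+\delta$. Since $\tilde K_l$ is invariant,

$$\delta\le n^{1/4}|\langle v_l,Tv_l\rangle|^{1/2}+\sqrt n\,\|v_l-v'\|.$$

Consequently,

$$\|P_{\tilde K+Q_l}Tv_l\|\le\|v_l\|\,\|P_{\tilde K+Q_l}\vartheta\|+3\sqrt n\big(|\langle v_l,Tv_l\rangle|^{1/2}+\|v_l-v'\|\big).$$

On $\mathcal A_l$ we have $\|v_l-v'\|\le\|P_{\tilde K}v_l\|+\eta$. So $\mathcal A_l$ forces $\|P_{\tilde K+Q_l}\vartheta\|>2\sqrt{\ell_l/d}+2\eta$.

The subspace $\tilde K+Q_l$ is already determined and has dimension at most $\eta^2d/2$. The vector $\vartheta$ ranges over a space of dimension at least $d/2+2$. By (A.2), the conditional probability of $\mathcal A_l$ is at most $e^{-\ell_l-d\eta^2/4}$.

The actual joint law of $(A,\omega_1,\dots,\omega_N)$ has density at most $e^{\Lambda d}\prod_l2^{\ell_l}$ with respect to the product of the reference laws. Hence

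$$\Pr(\mathcal A_1\cap\dots\cap\mathcal A_N)\le e^{\Lambda d-Nd\eta^2/4}\le e^{-Nd\eta^2/8}.$$

With (4), this gives $p\le p_0+e^{-d\eta^2/8}$. ∎

### B.5 Progress in one block

Consider a blackboard protocol consisting of $S\le\mathrm{poly}$ blocks of $\lfloor nd/16\rfloor$ bits. Let $\Pi_s$ denote its first $s$ blocks. By (I), the inputs are independent given $(\mathcal H_{j-1},\Pi_s)$. Given $\mathcal H_{j-1}$, the vector $Z_{j,i}$ depends only on $A_i$.

For $j\ge1$, let $K_j(s)$ be the span of all eigenvectors with eigenvalue above $\tau$ of the matrices

$$\mathbb E\big[Z_{j,i}Z_{j,i}^\top\mid\mathcal H_{j-1},\Pi_{s'}\big],\qquad i\le n,\quad s'\le s.$$

These subspaces increase with $s$ and have dimension at most $n(S+1)\sqrt d$. Also $K_j(0)=\{0\}$. By construction, $P_{K_j(s)^\perp}Z_{j,i}$ is flat given $(\mathcal H_{j-1},\Pi_s)$. We measure the known part of level $j$ by

$$\zeta_j(s)=\frac1n\sum_i\|P_{K_j(s)}Z_{j,i}\|^2 .$$

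For $i\ne i'$, conditional independence and flatness give $\langle Z_{j,i},P_{K_j(s)^\perp}Z_{j,i'}\rangle\approx0$. By Lemma B.2, it follows that $\langle P_{K_j(s)}Z_{j,i},P_{K_j(s)}Z_{j,i'}\rangle\approx0$. Therefore

$$\|P_{K_j(s)}\xi_j\|^2\approx\zeta_j(s),\qquad\|P_{K_j(s)}u_{j,i}\|^2\approx\frac1{n-1}\sum_{i'\ne i}\|P_{K_j(s)}Z_{j,i'}\|^2.\tag{5}$$

**Lemma B.5.** For $j\ge1$ and $0\le s<S$,

$$\zeta_{j+1}(s+1)\lessapprox\tfrac12\zeta_j(s)+\tfrac12\zeta_j(s+1).$$

*Proof.* Fix $i$. Write $A=A_i$, $T=T_i$ and $u=u_{j,i}$, and let $Y$ be the other inputs. Let $\ell_i$ be the number of bits that player $i$ writes in block $s+1$.

Condition throughout on $\mathcal G=(\mathcal H_{j-1},A_iu_{j-1,i})$. Then $A$ has the law $\nu$ of (I), with $W=W_{j,i}$, and $u$ is a function of $Y$.

Given also $\Pi_s$, or $\Pi_{s+1}$, the matrix $A$ is independent of $Y$. Its law is $\nu$ conditioned on a set whose measure is at least the conditional probability of that board. There are at most $2^{Snd}$ boards. So, outside an event of probability $2e^{-d}$, both densities are at most $e^{\Lambda d}$ with $\Lambda=Sn+1$.

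*Decomposition.* Put $K=K_j(s)+W$, $K'=K_j(s+1)+W$ and $\tilde K=K+AK$. Write

$$u=u^0+u^1+u^2,\qquad u^0\in K,\quad u^1\in K'\ominus K,\quad u^2\perp K',$$

and let $v=u^1+u^2$. Given $\Pi_s$, the vector $v$ is flat and $(u,u^0,v)$ is independent of $A$. Given $\Pi_{s+1}$, the vector $u^2$ is flat and all three components are independent of $A$. Since $\dim W\le2j$, flatness also gives

$$\|u^0\|^2\approx\|P_{K_j(s)}u\|^2,\qquad\|u^0+u^1\|^2\approx\|P_{K_j(s+1)}u\|^2.\tag{6}$$

Apply Lemma B.4(a), with the subspace $K$, to $v$ given $\Pi_s$ and to $u^2$ given $\Pi_{s+1}$. The projections of $v$ and $u^2$ onto $\tilde K$ are negligible, and hence so is that of $u^1$. We also get $\langle v,Tv\rangle\approx0$ and $\langle u^2,Tu^2\rangle\approx0$. The same lemma, together with Lemma B.2, gives

$$\langle u^0,Tu^0\rangle=\langle u,Tu\rangle-\langle u+u^0,Tv\rangle\approx0,$$

$$\langle u^1,Tu^1\rangle=\langle v,Tv\rangle-\langle v+u^1,Tu^2\rangle\approx0.$$

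Let $Q=K_{j+1}(s+1)$, which is a function of $(\mathcal G,Y,\Pi_{s+1})$. Let $P=P_{\tilde K+Q}$.

*The unknown part.* Given $\Pi_{s+1}$, apply Lemma B.4(b) to $u^2$, with $\omega=Y$ and $\ell=0$. This gives $PTu^2\approx0$.

*The newly known part.* Given $\Pi_s$, let $\omega$ consist of $Y$ and block $s+1$. As the reference law, draw $Y$ from its conditional law and run the block with the bits of player $i$ replaced by fair coins. Given $A$, the actual law of $\omega$ has density at most $2^{\ell_i}$ with respect to this law.

The vector $v$ is flat given $(A,\Pi_s)$, and $u^2$ is flat given $(A,\Pi_{s+1})$. Hence $u^1=v-u^2$ is flat given $(A,\Pi_s)$. Lemma B.4(b) gives

$$\|PTu^1\|^2\lessapprox\frac{4\ell_i}d\|u^1\|^2.$$

*The previously known part.* Both $Tu^0$ and $T^2u^0$ lie in $\tilde K$. So $\langle Tu^0,PTv\rangle=\langle T^2u^0,v\rangle\approx0$. By (2), $\|Tu^0\|^2\approx\|u^0\|^2$.

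Combining the three parts with Lemma B.2, we obtain

$$\|P_QZ_{j+1,i}\|^2\lessapprox\|Tu^0+PTv\|^2\lessapprox\|u^0\|^2+\frac{4\ell_i}d\|u^1\|^2.$$

By (5) and (6), the average of $\|u^0\|^2$ over $i$ is $\approx\zeta_j(s)$. Since the subspaces $K_j(s)$ increase, for each $i$ we also have $\|u^1\|^2\lessapprox2(\zeta_j(s+1)-\zeta_j(s))$. Average over $i$ and use $\sum_i\ell_i\le nd/16$. ∎

We have $\zeta_1\le1$ and $\zeta_j(0)=0$. The two coefficients in Lemma B.5 sum to one, so its errors accumulate only additively in $j$. Induction on $j$ gives $\mathbb E\zeta_j(s)\lessapprox3^s(2/3)^{j-1}$.

By (5) and flatness, every vector $\hat v$ of norm at most one that is determined by the board satisfies

$$\mathbb E\langle\hat v,\xi_j\rangle^2\lessapprox3^S(2/3)^{j-1}.\tag{7}$$

### B.6 Completion of the proof

Put $X=(1-q^2)^{-1/2}$, so that $X^2\ge\sqrt{a/8}$ and $\|x^\star\|\lessapprox X$. A correct output satisfies

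$$\|\hat x-x^\star\|^2\le2\varepsilon\beta\le12\varepsilon X^2.$$

Let the output player project $\hat x$ onto the ball of radius $2X$. It then writes the nearest point $\hat x'$ of a $\frac12\sqrt\varepsilon X$-net of that ball, using $O(d\log\frac1\varepsilon)$ bits. Pad the board to $S$ full blocks. With probability at least $0.6$, we have $\|\hat x'-x^\star\|\le4\sqrt\varepsilon X$.

Let $j_0$ be the largest integer with $q^{j_0}\ge10\sqrt\varepsilon$. Then $j_0=\Theta(\sqrt a\log\frac1\varepsilon)$ and $j_0\le j_1$. We claim that $S=\Omega(j_0)$, so we may assume $S\le j_0$.

Define the seminorm $|x|_*^2=\sum_{j=j_0}^{j_1}\langle x,\xi_j\rangle^2$. Lemma B.3 gives $|x^\star|_*\approx q^{j_0}X$. The $\xi_j$ are orthogonal with norms $\approx1$. Hence, with probability at least $\frac12$,

$$|\hat x'|_*\ge(q^{j_0}-5\sqrt\varepsilon)X\ge\tfrac12q^{j_0}X.$$

Apply (7) to $\hat v=\hat x'/(2X)$ and sum over $j$. The total negligible error is at most $\varepsilon\le q^{2j_0}/100$. Thus

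$$\frac{q^{2j_0}}{32}\le\frac92\,3^S\Big(\frac23\Big)^{j_0}+\frac{q^{2j_0}}{100}.$$

Since $q^2\ge0.8$, we get $3^S=\Omega(1.2^{j_0})$. For large $a_0$ this proves the claim. For large $a_0$, the written output and the padding are also a small fraction of the board. Therefore $B=\Omega(nd\sqrt a\log\frac1\varepsilon)$.

In both cases Lemma B.1 gives $\mathcal C=\Omega(d\,nw(1+\sqrt a)\log\frac1\varepsilon)$. Maximizing over packings proves Theorem 4.1. ∎

## C Proof of Theorem 5.1

### C.1 One epoch

Write $\varphi=f-f^\star$ and $D_j=D_F(w_j,y)$, so that $D_{-1}=0$. The parameters satisfy $\theta\le\frac12$, $\ \frac14\le\alpha\le1$ and $\kappa\theta\gamma\le\frac1{48}$.

In this subsection, $G$ and $h_j$ denote the exact values for the actual iterates and cohorts. Suppose that rounding makes the server use $G+\mathsf e$ in step 4, where $\|\mathsf e\|^2\le\mathsf e_s^2:=2^{-s-1}\Delta$.

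**Variance.** Let $d_j=\nabla F(w_{j-1})-\nabla F(w_j)$. A new estimate of $d_j$ is unbiased. By (A.1), its variance is at most

$$\frac\kappa{4^j}\sum_m\frac{\|\nabla F_m(w_{j-1})-\nabla F_m(w_j)\|^2}{\kappa_m}\le\frac{4\kappa}{4^j}(D_{j-1}+D_j).$$

The expectation of the left side also bounds $\mathbb E\|h_j-d_j\|^2$. To see this, condition on all the levels drawn in step 5. The round in which $h_j$ was computed is then fixed. Its cohort was independent of the two points, and neither point has changed since.

Given the state before step 3, $G$ has mean $g+\sum_jd_j=\nabla F(y)$, and its summands are independent. Hence

$$\mathbb E\|G-\nabla F(y)\|^2\le8\kappa\sum_{j=0}^J2^{-j}\,\mathbb E(D_{j-1}+D_j)\le12\kappa\sum_{j=0}^J2^{-j}\,\mathbb ED_j.\tag{8}$$

**Descent.** The point $x=\theta z^++\alpha\sum_j2^{-j}w_j$ is a convex combination. Smoothness and convexity give

$$\varphi(x)\le\alpha\sum_j2^{-j}(\varphi(w_j)-D_j)+\theta\Big[\langle\nabla F(y),z^+-x^\star\rangle+\tfrac12\|z^+\|^2-\tfrac12\|x^\star\|^2\Big]+\frac{\kappa\theta^2}2\|z^+-z\|^2.$$

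By step 4, the bracket equals

$$\frac{\|z-x^\star\|^2-\|z^+-x^\star\|^2-\|z^+-z\|^2}{2\gamma}-\tfrac12\|z^+-x^\star\|^2-\langle G-\nabla F(y)+\mathsf e,\,z^+-x^\star\rangle.$$

We have $\mathbb E\langle G-\nabla F(y),z-x^\star\rangle=0$. Young's inequality gives

$$-\langle G-\nabla F(y),z^+-z\rangle\le\gamma\|G-\nabla F(y)\|^2+\frac{\|z^+-z\|^2}{4\gamma},$$

$$-\langle\mathsf e,z^+-x^\star\rangle\le\tfrac12\mathsf e_s^2+\tfrac12\|z^+-x^\star\|^2.$$

The resulting coefficient of $\|z^+-z\|^2$ is negative. The terms $D_j$ absorb (8), because $12\kappa\theta\gamma\le\alpha$. Thus

$$\mathbb E\Big[\varphi(x)+\tfrac{J+1}2\|z^+-x^\star\|^2\Big]\le\mathbb E\Big[\alpha\sum_j2^{-j}\varphi(w_j)+\tfrac{J+1}2\|z-x^\star\|^2\Big]+\tfrac\theta2\mathsf e_s^2.$$

Define the Lyapunov function

$$\Psi=\alpha\sum_{j=0}^J\varphi(w_j)+\frac{J+1}2\|z-x^\star\|^2.$$

Step 5 replaces $w_j$ by $x$ with probability $2^{-j}$, and $\alpha\sum_j2^{-j}=1-\theta$. Hence

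$$\mathbb E\Psi^++\theta\,\mathbb E\varphi(x)\le\mathbb E\Psi+\tfrac\theta2\mathsf e_s^2.\tag{9}$$

At the start of the epoch, $\Psi\le2(J+1)\varphi(\bar x^s)$. Summing (9) over the $T$ rounds gives

$$\mathbb E\varphi(\bar x^{s+1})\le\tfrac14\mathbb E\varphi(\bar x^s)+\tfrac12\mathsf e_s^2.$$

By induction, $\mathbb E\varphi(\bar x^s)\le2^{-s}\Delta$.

### C.2 Rounding

Here $\mathrm{poly}$ means $(M+\kappa)^{O(1)}$. In epoch $s$, round to the grid $(\delta_s/\sqrt d)\mathbb Z^d$, where $\delta_s=\mathsf e_s(M+\kappa)^{-c_2}$ for a large absolute constant $c_2$. With a self-delimiting code for integers, a grid vector $v$ takes $O(d\log(2+\|v\|/\delta_s))$ bits.

All clients store a common centre $\tilde x$, and client $m$ stores a vector $\tilde g_m$. These start at zero, and the server stores $\sum_m\tilde g_m$.

- At the start of an epoch, the server broadcasts the rounding of $\bar x^s-\tilde x$, which everyone adds to $\tilde x$. Each client then sends the rounding of $\nabla F_m(\tilde x)-\tilde g_m$ and adds it to $\tilde g_m$.
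- A query point $w$ is sent as the rounding of $w-\tilde x$.
- A cohort member rounds its total contribution to $\mathcal S_C$, evaluated at the decoded points. For a full gradient, each client rounds its gradient minus $\tilde g_m$.
- Relays add grid vectors exactly.

Each use of a tree sends $O(1)$ vectors over each of its links. Every computed estimate or full gradient has error $O((M+\kappa)\delta_s)$, because $\kappa_m/p_m=\kappa$. Since $J2^J\le\mathrm{poly}$, a large $c_2$ ensures $\|\mathsf e\|\le\mathsf e_s$.

Let $\varrho$ be the largest distance from $x^\star$ among $\bar x^s$, its predecessor if any, and the points $x,z$ computed so far in the epoch. By (9), $\mathbb E\varrho^2\le\mathrm{poly}\cdot\delta_s^2$. Every transmitted vector has norm at most $\mathrm{poly}\cdot(\varrho+\delta_s)$. For the first gradients this uses Assumption 2.

The value of $\varrho$ is fixed before the coins and cohorts that determine the next transmissions. It also does not depend on the location of the server or on the routing. By Jensen's inequality, the expected traffic on each link is at most $O(d\log(M+\kappa))$ times its expected number of uses.

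### C.3 Cost

In expe, an epoch uses $O(1+T2^{-J})=O(1)$ trees spanning all clients and $O(T2^{-j})$ cohorts of size $4^j$. A cohort together with the server is a sample of size $4^j+1$ from $p$. Since $T=O(\sqrt{(1+\kappa)J})$ and $\mathrm{St}_C\le\mathrm{St}$, the total expected price of the trees is

$$O\Big(\mathrm{St}+T\sum_{j=0}^J2^{-j}\,\mathrm{St}_{4^j+1}\Big)=O(J^{3/2}\mathcal B).$$

After $s=\lceil\log_2(30/\varepsilon)\rceil$ epochs, update $\tilde x$ once more and output it. By smoothness,

$$\mathbb E\varphi(\tilde x)\le2\,\mathbb E\varphi(\bar x^s)+(1+\kappa)\delta_s^2\le\varepsilon\Delta/10.$$

Markov's inequality completes the proof. ∎

## D Packings

### D.1 Proof of Lemma 5.2

For a set of clients, let $N_r$ be the number of components obtained by joining pairs at distance at most $r$. By Kruskal's algorithm, the set can be connected at price at most $\int_0^\infty(N_r-1)\,dr$.

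For the set of all clients, representatives of the components form a packing whenever $N_r\ge2$. So $N_r-1\le\min\{M,\mathcal P/r\}$, and $N_r=1$ for $r>\mathcal P$. Hence $\mathrm{St}\le(1+\ln M)\mathcal P$.

For a random cohort, fix $r$ and put $w=r/(2+2\log_2M)$. Partition the clients as follows. Choose a remaining client with the largest $\kappa_m$. Let $B_h$ be the set of remaining clients within distance $hw$ of it. Take the least integer $h\ge0$ with $\kappa(B_{h+1})\le2\kappa(B_h)$. Since the centre is heaviest, $h\le\log_2M$. Call $B_h$ a *core* and $B_{h+1}$ its *cluster*. Remove the cluster and repeat.

Clusters have diameter at most $r$, and cores are at pairwise distance greater than $w$. For $n\ge2$, the $n$ heaviest cores form a packing, so the $n$th has mass at most $(\mathcal P/(wn))^2$.

A sample of size $C$ therefore meets the $n$th cluster with probability at most $\min\{1,(r_0/(rn))^2\}$, where

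$$r_0=(2+2\log_2M)\sqrt{2C/\kappa}\;\mathcal P.$$

Summing over $n\ge2$ gives

$$\mathbb E(N_r-1)\le\min\{M,\ 2r_0/r,\ (r_0/r)^2\}.$$

Integration yields $\mathrm{St}_C=O(r_0\log M)$, as required. ∎

### D.2 Proof of Corollary 5.4

All distances between clients equal $2$. Let $H=\max_{n\ge2}n\sqrt{\kappa_{(n)}}$. Singleton groups give $\mathcal P\ge2\max\{M,H\}$.

Conversely, among any $n$ disjoint groups, at least $n/2$ avoid the $\lfloor n/2\rfloor$ heaviest clients. Their total mass is at most $\sum_{l>\lfloor n/2\rfloor}H^2/l^2=O(H^2/n)$. So $n\sqrt a=O(H)$, while $n\le M$. ∎

### D.3 Proof of Corollary 5.5

Take balls of radius $w/3$ around one member of each group. They are disjoint, so $nw^2=O(M)$. Since $a\le\kappa/n$, we get $nw(1+\sqrt a)=O(M+\sqrt{M\kappa})$. Singletons attain this order.

On a path, $nw\le2M$ and $a\le\kappa$. The first and last thirds attain the resulting order. ∎

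### D.4 Proof of Corollary 5.6

For necessity, give the links of the cut price one, and let all other prices tend to zero. The two sides form a packing, so $\mathcal P\ge2(1+\sqrt{\kappa_U})$. Apply Theorem 4.1.

For sufficiency, take any prices and any packing. Each region $U_i(t)$ from Lemma B.1 is a cut with $\kappa_{U_i(t)}\ge a$. Therefore

$$\sum_e\pi_eb_e\ge\frac12\sum_i\int_0^{w/2}b(\partial U_i(t))\,dt\ge\frac{nw}4(1+\sqrt a),$$

and so $\mathcal P\le4\sum_e\pi_eb_e$.

A *routing* chooses a connecting tree for each set of clients, and there are finitely many routings. By Appendix C.3 and Lemma 5.2, for every price vector some routing has expected link uses $l_e$ per epoch that satisfy

$$\sum_e\pi_el_e\le O(J^{3/2}\log^2M)\sum_e\pi_eb_e.$$

This extends to nonnegative prices by continuity. By the minimax theorem, some random routing has $\mathbb E\,l_e\le O(J^{3/2}\log^2M)\,b_e$ for all links simultaneously. Appendix C.2 converts these uses into bits. ∎
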